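# Estimating Bacterial Diversity from Fewer Reads than the Composition Matrix Requires

Claude

*Autonomous unpublished manuscript*

## Summary

Microbiome studies often report diversities and dissimilarities rather than compositions. Two savings in sequencing depth are known for this task. The diversity of one sample with $p$ taxa can be estimated from order $p/\log p$ reads, and an $n\times p$ composition matrix of rank $r$ can be estimated from about $r(n+p)$ reads. This paper shows that the two savings can be obtained together. When the rank grows as a fixed power of $n+p$ below one, order $r(n+p)/\log r$ reads are necessary and sufficient to estimate the Shannon indices, rank-abundance curves and Bray–Curtis dissimilarities of the samples to any fixed small average error. At that depth the matrix itself cannot be estimated consistently. No entrywise bounds, incoherence or nonnegative factorization are assumed. The main step covers nonnegative low-rank matrices by relatively few linear spaces. The estimator is not claimed to be computationally efficient.

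*Key words:* Bray–Curtis dissimilarity; Low-rank matrix; Microbiome; Sample complexity; Shannon index.

## 1. Introduction

A sequencing experiment produces a table of read counts, with a row for each sample and a column for each taxon. Many of the questions asked of this table concern a few summaries: how diverse each community is, how its abundance is divided between common and rare taxa, and how far apart two communities are. These summaries depend on taxa that are seldom or never observed, so count normalization estimates them poorly at low depth.

For one sample the problem is well understood. Estimating a composition on $p$ taxa takes order $p$ reads, while its Shannon index takes only order $p/\log p$ (Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016). The same order suffices for the sorted composition (Han et al., 2018) and for $\ell_1$ distances (Jiao et al., 2018). Treating $n$ samples separately therefore costs order $np/\log p$ reads.

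Cao et al. (2020) proposed pooling the samples through a rank-$r$ model. Assuming that all entries have order $1/p$, they proved that their plug-in Shannon indices are consistent when the total count satisfies $N\gg r(n+p)(\log p)^2\log(n+p)$. They compared this guarantee with that of Wu & Yang, but the optimal depth was not determined. Other work on low-rank count tables includes Huang et al. (2018), McRae & Davenport (2021) and Tang et al. (2026). For square tables of side $d$, Jain & Orlitsky (2020) removed the entrywise assumptions and learned the matrix in $\ell_1$ from order $rd\log^2r$ reads. Any guarantee derived by first learning the matrix needs at least order $r(n+p)$ reads.

This paper goes below that barrier and determines the optimal order over a broad range of ranks. The difficulty is that the single-sample methods correct the bias of counts attached to known categories. In a low-rank model, the role of the categories is played by the row and column spaces. In a nearly square table, neither space need be estimable at the depth considered here.

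We show that nonnegativity makes full knowledge of these spaces unnecessary. After $o(r)$ nats are revealed about each row and column, the part of the matrix that remains nonlinear has approximately Gaussian entries. Such a term must be small, since otherwise some abundances would be negative.

Several ingredients adapt earlier ideas. Conditioning on a few variables to remove dependence is due to Montanari (2008) and Raghavendra & Tan (2012). Decompositions into concentrated measures at a small entropy cost appear in Austin (2018) and Eldan (2020). Gaussian behaviour of inner products was studied by Chakrabarti & Regev (2012) and Jiang et al. (2020). Our use of analytic continuation is related to Polyanskiy et al. (2017).

## 2. A multinomial model and measures of diversity

We use the model of Cao et al. (2020), conditional on the total count $N$. The reads are independent, and each falls in cell $(i,j)\in[n]\times[p]$ with probability
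$$\Pi_{ij}=R_iX_{ij}.$$
The unknown sampling proportions satisfy $\sum_iR_i=1$ and $R_i\ge\alpha_R/n$, for a fixed $\alpha_R\in(0,1]$. The composition matrix belongs to
$$\mathbb B(r)=\{X\in\mathbb R^{n\times p}:X\ge0,\ X1_p=1_n,\ \operatorname{rank}(X)\le r\},\qquad 2\le r\le n\wedge p.$$
Throughout, $d=n\vee p\ge3$ and $r_*=r\wedge(d/r)$.

For compositions $u$ and $v$, the Shannon index is $H(u)=-\sum_ju_j\log u_j$. The rank-abundance curve $u^\downarrow$ lists the entries of $u$ in decreasing order. The Bray–Curtis dissimilarity is $\mathrm{BC}(u,v)=\|u-v\|_1/2$. The corresponding losses are
$$\mathcal L_{\rm sh}=\frac1n\sum_i|H(\widehat X_i)-H(X_i)|,\qquad
\mathcal L_{\rm ra}=\frac1n\sum_i\|\widehat X_i^\downarrow-X_i^\downarrow\|_1,$$
$$\mathcal L_{\rm bc}=\frac1{n^2}\sum_{i,l}|\mathrm{BC}(\widehat X_i,\widehat X_l)-\mathrm{BC}(X_i,X_l)|.$$
Write $\mathcal L$ for their sum.

We use $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\operatorname{av}$ for the average over the cells of a matrix. Entropy and mutual information of random variables are $H$ and $I$.

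## 3. Estimation of diversity from the count matrix

### 3.1. A plug-in estimator

Let $\widehat X$ be a randomized estimator with values in $\mathbb B(r)$ that minimizes
$$\sup_{X,R}E\,\mathcal L(\widehat X,X).\tag{1}$$
A minimizer exists because the sample space is finite, $\mathbb B(r)$ is compact and the loss is continuous. All diversity measures are computed from this one matrix.

To bound (1), we show that two matrices drawn from the same posterior distribution have almost the same diversities. The next two propositions are the main tools.

### 3.2. Linear approximation of nonnegative low-rank matrices

After rescaling and a rough spectral estimate $\hat x$, the unknown matrix will lie in a set of the form
$$\mathcal X=\{x=\hat x+UV^\top:\ x\ge0,\ \operatorname{av}(x)=1,\ U,V\in\mathbb R^{d\times2r},\ \|U\|_F^2\vee\|V\|_F^2\le Ad\sqrt r\},\tag{2}$$
where $A=\log^2d$ and $\hat x$ is a fixed $d\times d$ matrix.

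**Proposition 1.** *For every $\varepsilon>0$ there are $\kappa\in(0,1/2)$ and $C_*$ with the following property. If $r_*\ge(\log d)^{C_*}$, there is a list of at most $\exp(rd\,r_*^{-\kappa})$ pairs $(T,\omega)$ such that every $x\in\mathcal X$ satisfies*
$$\min_{t\in T}\operatorname{av}\{(x-t)^2/\omega\}\le\varepsilon$$
*for some pair in the list. Each $T$ is a linear space of matrices of dimension at most $5rd$, each $\omega$ is a positive matrix with $\operatorname{av}(\omega)\le1$, and the operations in braces are entrywise.*

The logarithm of the length of the list is much smaller than the number of reads that we use.

### 3.3. Extrapolation in sequencing depth

Let $\rho$ be the probability density proportional to $\{\sin(v/4)/v\}^4$, extended to an entire function. For $L\ge1$ and a finite multiset $S$ of real numbers, define
$$\Phi_L(S)=\int_{\mathbb R}\prod_{b\in S}\Big(1+\frac{\mathrm ib}{1-\mathrm ibs_v}\Big)L\rho\{L(v-\mathrm i)\}\,dv,\qquad s_v=1+L^{-1}+\mathrm iv.$$

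**Proposition 2.** *There is an absolute constant $C$ such that $|\Phi_L|\le Ce^L$ and, for multisets $S$ and $J$,*
$$|\Phi_L(S\cup J)-\Phi_L(S)|\le Ce^L\Big(\Big|\sum_{b\in J}b\Big|+\sum_{b\in J}b^2\Big).\tag{3}$$
*If $S$ contains $\operatorname{Pois}(\lambda_k)$ copies of $b_k$, independently over finitely many $k$, then*
$$\Big|E\Phi_L(S)-\exp\Big(\mathrm i\sum_k\lambda_kb_k\Big)\Big|\le\frac CL\sum_k\lambda_kb_k^2.\tag{4}$$

Unions of multisets add multiplicities. Bound (4) is the bias bound that a plug-in estimate would have with $L$ times as many reads.

## 4. Theoretical properties

### 4.1. Upper and lower bounds

**Theorem 1.** *For every $\varepsilon>0$ there is $C_*=C_*(\varepsilon,\alpha_R)$ such that, if*
$$r_*\ge(\log d)^{C_*},\qquad N\ge C_*\frac{r(n+p)}{\log r_*},$$
*then the estimator in (1) satisfies*
$$\sup_{X\in\mathbb B(r),\,R}E(\mathcal L_{\rm sh}+\mathcal L_{\rm ra}+\mathcal L_{\rm bc})\le\varepsilon.$$

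*Remark 1.* The matrix may contain zeros and dominant taxa. Its nonnegative rank may be much larger than $r$, so the samples need not be mixtures of $r$ communities.

*Remark 2.* The loss $\mathcal L$ satisfies the triangle inequality. Hence, under the conditions of Theorem 1 and for every prior, a single posterior draw of $X$ has Bayes risk at most $2\varepsilon$.

The lower bound applies to all estimators of the diversity measures, whether or not they are of plug-in form.

**Theorem 2.** *For every $C>0$ there is $c>0$ such that, if*
$$N\le C\Big(\frac{rn}{\log r}+\frac{rp}{\log p}\Big),$$
*then the minimax risk over $\mathbb B(r)$ is at least $c$ for each of $\mathcal L_{\rm sh}$, $\mathcal L_{\rm ra}$ and $\mathcal L_{\rm bc}$, even when $R_i=1/n$. For the loss $n^{-1}\sum_i\|\widehat X_i-X_i\|_1$, the same holds whenever $N\le Cr(n+p)$.*

Theorem 2 follows by embedding known single-sample bounds. Its last assertion is essentially Theorem 1 of Jain & Orlitsky (2020).

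### 4.2. The optimal sequencing depth

**Corollary 1.** *Fix $\delta\in(0,1)$. Let $d\to\infty$ with $r\le d^{1-\delta}$ and $\log r/\log\log d\to\infty$. Suppose that either $n\ge p$ or $r\ge p^\delta$. Then each of the three diversity measures can be estimated with vanishing minimax risk if and only if*
$$\frac{N\log r}{r(n+p)}\longrightarrow\infty.$$

Indeed, $r^\delta\le r_*\le r$ in this range, so the bounds of Theorems 1 and 2 have the same order.

*Remark 3.* When $n$, $p$ and $r$ are polynomially related, this removes four logarithmic factors from the sufficient depth in Corollary 1 of Cao et al. (2020), as well as their entrywise assumptions. Their bound concerns mean squared error, whereas ours concerns mean absolute error.

*Remark 4.* Theorem 1 does not cover bounded or polylogarithmically small $r_*$. A gap also remains for $r=d^{1-o(1)}$ and for wide tables with $r=p^{o(1)}$. We have not optimized the dependence on $\varepsilon$, and do not know whether the optimal depth is attainable in polynomial time.

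## Appendix: Proofs

Put $D=rd$. Constants $c,C$ never depend on $C_*$. The symbol $\Lambda$ denotes a constant times an absolute power of $\log d$, and may change between occurrences.

Since $(\log d)^{C_*}\le r_*\le d$, increasing $C_*$ makes $d$ and $r_*$ large and makes $\Lambda$ smaller than any prescribed power of $r_*$. We choose $C_*$ last, and write $o(1)$ for quantities made arbitrarily small by this choice. The standard inequalities (C1)–(C5) are stated in §A.7.

### A.1. Proof of Theorem 1

Regard a probability matrix $\Pi$ as a vector indexed by cells $k$. Call a functional *additive* if
$$F(\Pi)=\sum_af_a\{(G\Pi)_a\},$$
where $G$ has entries in $\{0,\pm1\}$, with at most two nonzero entries per column. Each $f_a$ must be either $\pm y\log|y|$ or a 1-Lipschitz function vanishing at zero. We discard zero rows of $G$. Every additive functional satisfies $|F|\le C\log d$.

Theorem 1 is a consequence of a more general statement.

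**Theorem A1.** *For every $\varepsilon>0$ there is $C_*$ with the following property. Let $\mathcal P$ be a compact set of $n\times p$ probability matrices of rank at most $r$. Let $\mathcal G$ contain at most $\exp(d\log^2d)$ additive functionals. If $r_*\ge(\log d)^{C_*}$, then from $C_*D/\log r_*$ reads one can construct a randomized estimator $\widehat\Pi\in\mathcal P$ with*
$$\sup_{\Pi\in\mathcal P}E\max_{F\in\mathcal G}|F(\widehat\Pi)-F(\Pi)|\le\varepsilon.$$

The proof uses two lemmas. The second is a change of density in the manner of Lewis (1978).

**Lemma A1.** *To each $x\in\mathcal X$ one can assign a matrix $w\ge1/2$ with $\operatorname{av}(w)\le1$ and, for each $1\le b\le r^{1/4}$, a matrix $x^{(b)}$, such that $|x-x^{(b)}|\le bw$ entrywise. For fixed $b$, the pair $(w,x^{(b)})$ takes at most $\exp(\Lambda D/b^2)$ values.*

**Lemma A2.** *Let $\mu_0$ be a positive probability vector and $T$ a linear space of vectors on the same finite set. There is a probability vector $\mu\ge\mu_0/2$ with the following property. If $\phi_k$ lists the values at $k$ of an orthonormal basis of $\{t/\mu:t\in T\}$ in $L^2(\mu)$, then $|\phi_k|^2\le2\dim T$ for all $k$.*

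*Proof of Theorem A1.* The sample space is finite, $\mathcal P$ is compact and the loss is continuous. By the minimax theorem, it suffices to bound the Bayes risk for every finitely supported prior.

We will choose $\varepsilon_0,\varepsilon_1\in(0,1)$ and $C_1\ge1$, in that order. Let $\kappa$ be given by Proposition 1 at accuracy $\varepsilon_1$. Use four independent batches, and in this proof let $N$ denote their common size. Set
$$N=\lceil C_1D/\log r_*\rceil,\qquad B=r_*^{\kappa/3},\qquad L=(\log B)/8.$$
In particular, $D/N\le\log d$.

**Step 1: reduction to (2).** Compute the empirical row and column masses from the first batch. By the Chernoff bound, with probability at least $1-d^{-10}$, every true mass is at most twice its empirical value plus $1/d$.

Split a row or column of empirical mass $a$ into $1+\lfloor da\rfloor$ equal parts, and assign its later reads uniformly among those parts. After padding with zeros, the table has side $2d$ and all marginal masses are at most $3/d$. Splitting is injective and preserves rank, and an additive functional of the old table is additive in the new one. Renaming $2d$ as $d$ changes only constants.

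Put $x=d^2\Pi$, and let $W$ be the counts in the second batch. By (C1), with probability at least $1-d^{-10}$,
$$\|d^2W/N-x\|\le Cd^2\Big\{\Big(\frac{\log d}{Nd}\Big)^{1/2}+\frac{\log d}N\Big\}\le\frac{Cd\log d}{\sqrt r}.$$
Let $\hat x$ be a best rank-$r$ approximation to $d^2W/N$ in operator norm. Then $x-\hat x$ has rank at most $2r$ and nuclear norm at most $Cd\sqrt r\log d$. Its singular value decomposition shows that $x\in\mathcal X$.

The event $x\notin\mathcal X$ contributes $o(1)$ to the risk. We condition on the first two batches and on $x\in\mathcal X$, and use the resulting conditional law as the prior. For each $x\in\mathcal X$, fix the objects supplied by Proposition 1 and Lemma A1.

**Step 2: large entries.** We use the chain rule as in Yang & Barron (1999). Let $Y=(w,x^{(B)})$. Its mutual information with the third batch is at most $\Lambda D/B^2$. Hence an initial segment $\mathcal D$ of that batch, of some fixed length, satisfies
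$$E\,\mathrm{KL}\{E(\Pi\mid Y,\mathcal D)\,\|\,E(\Pi\mid\mathcal D)\}\le\Lambda B^{-2}.$$
Define
$$\bar x=E(x\mid\mathcal D),\qquad\mathcal H=\{k:x_k^{(B)}-Bw_k>4\bar x_k\}.$$
The set $\mathcal H$ is determined by $(Y,\mathcal D)$, and on it $E(x\mid Y,\mathcal D)\ge4\bar x$. The inequality $\sum_k(\sqrt{P_k}-\sqrt{Q_k})^2\le\mathrm{KL}(P\|Q)$ therefore gives the first part of
$$E\,\Pi(\mathcal H)\le\Lambda B^{-2},\qquad x_k\le4B(\bar x_k+w_k)\quad(k\notin\mathcal H).\tag{A1}$$
The second part follows from Lemma A1.

Also put $x^+=x^{(B^{3/2})}+B^{3/2}w$. Then $x\le x^+$ and $\operatorname{av}(x^+)\le3B^{3/2}$.

**Step 3: a common linear model.** Let $Z$ be the fourth batch. Our estimator is a draw $\Pi'$ from the posterior given $(\mathcal D,Z)$. Thus $(\mathcal D,\Pi,Z)$ and $(\mathcal D,\Pi',Z)$ have the same law. Primes denote objects assigned to $\Pi'$.

Choose $F\in\mathcal G\cup(-\mathcal G)$ to maximize $F(\Pi)-F(\Pi')$. We must bound the expectation of this difference. The variable
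$$\Theta=(F,T,\omega,w,x^+,T',\omega',w',x'^+)$$
takes at most $\exp(\Lambda D/B^3)$ values.

Let $\mu_0$ be the probability vector proportional to
$$\bar x+w+w'+\omega+\omega'+B^{-3/2}(x^++x'^+),$$
a matrix whose average is at most 11. Apply Lemma A2 to $\mu_0$ and $T+T'$. The resulting $\mu$ and $\phi_k$ depend only on $(\mathcal D,\Theta)$, and $|\phi_k|^2\le20D$.

Let $\mathsf P$ be the orthogonal projection onto $(T+T')/\mu$ in $L^2(\mu)$. For $z=\Pi/\mu$, Proposition 1 and Step 2 give
$$\|z-\mathsf Pz\|_{L^2(\mu)}^2\le22\varepsilon_1,\qquad z\le22B^{3/2},\qquad z_k\le88B\quad(k\notin\mathcal H).\tag{A2}$$
The same bounds hold for $z'$ and $\mathcal H'$.

**Step 4: coupling.** Since $I(Z;\Theta\mid\mathcal D,\Pi)\le\Lambda D/B^3$, inequality (C2) couples $Z$ to $N$ reads that are independent with law $\Pi$ conditionally on $(\mathcal D,\Pi,\Theta)$. The expected number of disagreements is at most $\Lambda NB^{-3/2}$.

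Extend the new reads to an infinite independent sequence. Keep the first $\nu$, where $\nu\sim\operatorname{Pois}(N)$ is independent, and delete those in $\mathcal H$. Call the resulting multiset $S$. Conditionally on $(\mathcal D,\Pi,\Theta)$, its counts are independent Poisson variables with means $N\mu_kz_k^\circ$, where $z^\circ=z1_{\mathcal H^c}$.

Construct $S'$ from $\Pi'$ and the same $Z$. Comparing both multisets with $Z$, and using (A1) and $E|\nu-N|\le\sqrt N$, we obtain
$$E|S\triangle S'|\le\Lambda NB^{-3/2}.\tag{A3}$$

Call $S$ *regular* if $\|\sum_{k\in S}\phi_k\phi_k^\top\|\le CBN$. By (A2), $\sum_k\mu_kz_k^\circ\phi_k\phi_k^\top\preceq88BI$. Applying (C1) to the first $2N$ reads shows that $S$ fails to be regular with probability at most
$$e^{-cN}+10De^{-cBN/D}\le d^{-10}.$$
The same holds for $S'$.

**Step 5: a statistic with nearly the correct mean.** For the selected functional $F$, set
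$$m_a=\sum_k|G_{ak}|\mu_k,\qquad(\mathsf Gu)_a=m_a^{-1}\sum_kG_{ak}\mu_ku_k.$$
Then $\sum_am_a\le2$, and Jensen's inequality gives $\sum_am_a(\mathsf Gu)_a^2\le2\|u\|_{L^2(\mu)}^2$. In particular, the vectors $\psi_a=(\mathsf G\phi)_a$ satisfy
$$\sum_am_a\psi_a\psi_a^\top\preceq2I.\tag{A4}$$

Put $y=\mathsf Gz$, so that $|y_a|\le d$ and $\sum_am_a|y_a|\le2$. We can write
$$F(\Pi)=\sum_kc_k\Pi_k+\sum_am_ag_a(y_a).$$
Here $g_a(y)=f_a(m_ay)/m_a$ in the Lipschitz case, and $g_a=f_a$ in the entropy case. The coefficients $c_k$ collect the terms $\pm G_{ak}\log m_a$ from the entropy case. Since $1/(44d^2)\le m_a\le1$, we have $|c_k|\le C\log d$.

Each $g_a$ has a smooth approximation $\tilde g_a(y)=\int e^{\mathrm i\tau y}\hat g_a(\tau)\,d\tau$ such that
$$|g_a(y)-\tilde g_a(y)|\le\varepsilon_0(1+|y|)\quad(|y|\le d),\qquad|\tilde g_a'(y)|\le C(\varepsilon_0)\log(2+|y|),$$
$$\int\tau^2|\hat g_a|\le C(\varepsilon_0),\qquad\int|\tau\hat g_a|\le\Lambda,\qquad\int|\hat g_a|\le\Lambda d.\tag{A5}$$

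To construct it, use a smooth dyadic partition of unity to write
$$g_a(y)=\sum_{l=0}^{\lceil\log_2d\rceil}2^l\chi_l(2^{-l}y)\qquad(|y|\le d).$$
Here $\chi_0$ is supported in $[-2,2]$ and the other $\chi_l$ in $\{1/2\le|u|\le2\}$. In the Lipschitz case these functions are uniformly Lipschitz. In the entropy case $\chi_0$ is a fixed Hölder function, and the others are smooth with $C^4$ norm at most $Cl$.

Mollify the nonsmooth pieces to uniform accuracy $c\varepsilon_0$, enlarging their supports by at most $1/4$. Only a bounded number of pieces are nonzero at any $y$, which gives the first two bounds. For $j=0,1,2$, the $l$th term contributes at most $C(\varepsilon_0)(1+l)2^{l(1-j)}$ to $\int|\tau|^j|\hat g_a|$. Summing proves (A5).

Now define
$$\Psi(S)=\frac1N\sum_{k\in S}c_k+\operatorname{Re}\sum_am_a\int\hat g_a(\tau)\,\Phi_L\big(\{\tau\langle\psi_a,\phi_k\rangle/N:k\in S\}\big)\,d\tau.$$
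The function $\Psi$ depends only on $(\mathcal D,\Theta)$. Put $y^\circ=\mathsf G\mathsf Pz^\circ$. By (A4),
$$\sum_k\mu_kz_k^\circ\langle\psi_a,\phi_k\rangle=y_a^\circ,\qquad
\frac1N\sum_{a,k}m_a\mu_kz_k^\circ\langle\psi_a,\phi_k\rangle^2\le\frac{40D}N.$$
Thus (4) and (A5) show that $E\{\Psi(S)\mid\mathcal D,\Pi,\Theta\}$ is within $C(\varepsilon_0)D/(NL)$ of
$$\sum_{k\notin\mathcal H}c_k\Pi_k+\sum_am_a\tilde g_a(y_a^\circ).$$

Let $e^2=\sum_am_a(y_a-y_a^\circ)^2$. From (A1) and (A2),
$$E(e^2)\le88\varepsilon_1+88B^{3/2}E\,\Pi(\mathcal H)=88\varepsilon_1+o(1).$$
The derivative bound, Cauchy–Schwarz and $\log^2(2+u)\le2+u$ give
$$\sum_am_a|\tilde g_a(y_a)-\tilde g_a(y_a^\circ)|\le C(\varepsilon_0)(e+e^2).$$
Combining these estimates yields
$$|E\Psi(S)-EF(\Pi)|\le4\varepsilon_0+C(\varepsilon_0)\Big(\sqrt{\varepsilon_1}+\frac1{\kappa C_1}\Big)+o(1).\tag{A6}$$
The same bound holds for $S'$ and $\Pi'$.

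**Step 6: stability.** Suppose that $S$ is regular, and let $J=S\setminus S'$. Cauchy–Schwarz gives $|\sum_{k\in J}\phi_k|^2\le CBN|J|$. Together with (3), (A4) and (A5), this implies
$$|\Psi(S)-\Psi(S\cap S')|\le\Lambda\exp(L)\{(B|J|/N)^{1/2}+|J|/N\}.$$
The corresponding bound holds when $S'$ is regular. The nonlinear part of $\Psi$ is always at most $d^3$ in absolute value, and the bound for its linear part does not need regularity. Hence (A3) gives
$$E|\Psi(S)-\Psi(S')|\le\Lambda B^{1/8}B^{-1/4}+o(1)=o(1).$$

Therefore $E\{F(\Pi)-F(\Pi')\}$ is at most twice the right side of (A6), plus $o(1)$. Choosing $\varepsilon_0$, $\varepsilon_1$, $C_1$ and $C_*$ in turn completes the proof. $\square$

*Proof of Theorem 1.* Draw $\lfloor\alpha_RN/4\rfloor$ uniform row labels, and answer each with an unused read from that row. By Chernoff bounds, a row is exhausted with probability at most $2n\exp(-c\alpha_RN/n)\le d^{-10}$. Since $\mathcal L\le3+\log d$, we may assume that $\Pi=X/n$. We bound each loss by a maximum of differences of additive functionals.

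For $\mathcal L_{\rm sh}$, use the $2^n$ functionals $\sum_is_i\sum_j\Pi_{ij}\log\Pi_{ij}$, with $s_i=\pm1$.

For $\mathcal L_{\rm ra}$, Kantorovich duality expresses $\|u^\downarrow-v^\downarrow\|_1$ as the supremum of $\sum_j\{f(u_j)-f(v_j)\}$ over 1-Lipschitz $f$ with $f(0)=0$. Interpolate $f$ linearly at zero and the points $\varepsilon(1+\varepsilon)^l/p$, $l\ge0$, and round the slopes towards zero to multiples of $\varepsilon$. On $[0,1]$ this produces at most $\exp\{C(\varepsilon)\log p\}$ functions, with error at most $C\varepsilon(y+1/p)$. Choose one such $f_i$ for each row and use $n^{-1}\sum_{i,j}f_i(n\Pi_{ij})$. The maximal difference is at least $\mathcal L_{\rm ra}-C\varepsilon$.

For $\mathcal L_{\rm bc}$, group the pairs of rows by their cyclic difference $l$. The loss is at most the maximal difference of the $n2^n$ functionals $\frac12\sum_is_i\sum_j|\Pi_{ij}-\Pi_{i+l,j}|$.

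For large $d$ these families together have at most $\exp(d\log^2d)$ members. Apply Theorem A1 and rescale $\varepsilon$. $\square$

### A.2. Proof of Theorem 2

We use the following single-sample results. For every $C'$ there is $c'>0$ such that, with at most $C'k/\log k$ reads from a distribution on $k\ge2$ symbols, the minimax expected absolute or $\ell_1$ error is at least $c'$ for each of:

- its entropy (Wu & Yang, 2016, equation (4));
- its sorted probability vector (Han et al., 2018, Theorem 1);
- its $\ell_1$ distance from the uniform distribution (Jiao et al., 2018).

By the minimax theorem, each problem has a prior with Bayes risk at least $c'/2$.

Either $N\le2Crn/\log r$ or $N\le2Crp/\log p$. In the first case, take $k=r$ and form $\lfloor n/2\rfloor$ groups of one row each. In the second, take $k=p$ and form $g=\lfloor r/2\rfloor$ groups of $\lfloor n/(2g)\rfloor$ rows each. The groups cover between one quarter and one half of the rows.

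Independently for each group, draw a composition on the first $k$ taxa from the relevant prior with $C'=8C$, and assign it to all rows of that group. Make all remaining rows uniform on these taxa. The matrix has rank at most $r$.

By Markov's inequality, a given group receives at most $8Ck/\log k$ reads with probability at least $1/2$. The row labels and the reads outside the group are independent of its composition. Each row in a group therefore has Bayes risk at least $c'/4$. For Bray–Curtis dissimilarity, this applies to each pair consisting of such a row and a uniform row. Averaging gives risk at least $c'/32$.

For the last assertion, use the same construction with the classical fact that $C'k$ reads leave a constant minimax $\ell_1$ error in the distribution itself. $\square$

### A.3. Proof of Proposition 1

Call $\xi$ *subgaussian* if $E\exp\langle t,\xi\rangle\le\exp(|t|^2/2)$ for all $t$. Such a vector is centred. Let $Z_0$ be a standard normal variable. We need two more lemmas.

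**Lemma A3.** *For a finitely supported random vector $u$ and $s>0$, there is a finitely valued variable $Y$ with $I(u;Y)\le E|u|^2/(2s^2)$ such that $\{u-E(u\mid Y)\}/s$ is subgaussian conditionally on $Y$.*

**Lemma A4.** *Fix an integer $q\ge2$. Every subgaussian $\xi\in\mathbb R^h$ has a discrete function $c(\xi)$, chosen using only its law and $q$, with entropy at most $C_qh^{1/4}$ and the following property.*

*For independent subgaussian $\xi,\zeta$, put $\gamma=\langle\xi,\zeta\rangle/\sqrt h$, $\mathcal C=(c(\xi),c(\zeta))$ and $\mu_l=E(\gamma^l\mid\mathcal C)$. There is an event $\mathcal E$ determined by $\mathcal C$, of probability at least $1-C_qh^{-1/80}$, on which, for $l\le q$,*
$$|\mu_l|\le C_q,\qquad|\mu_l-\mu_2^{l/2}EZ_0^l|\le C_qh^{-1/80}.$$
*On $\mathcal E$, the standard deviations given $\mathcal C$ of $E(\gamma^l\mid\xi,\mathcal C)$ and $E(\gamma^l\mid\zeta,\mathcal C)$ are also at most $C_qh^{-1/80}$.*

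Choose $\Gamma\ge1$ with $576/\Gamma^2\le\varepsilon/4$. There is a polynomial $Q_0\ge0$ with
$$EQ_0(Z_0)=1,\qquad E\{Z_0Q_0(Z_0)\}\le-\Gamma-1.$$
Indeed, one can square a sufficiently long Taylor polynomial of $\exp\{-(\Gamma+2)y/2\}$ and normalize it. Set
$$q=4\deg Q_0,\quad\kappa=\frac1{1000(q+10)},\quad K=r_*^{2\kappa},\quad h=2r,\quad s^2=K/\sqrt h.$$
Constants in this proof may depend on $\varepsilon$.

**Step 1: discretization.** Round the factors in (2) to the grid $d^{-10}\mathbb Z$, and add $d^{-6}$ to every entry of $\hat x$. Each resulting matrix is nonnegative, has average at most 2, and is within $2d^{-6}$ of the original entrywise. Each row $u_i$ of $U$, or $v_j$ of $V$, has at most $\exp(Cr\log d)$ possible values.

Let $(U,V)$ be uniform on an arbitrary nonempty subset of the rounded pairs. We will find one $(T,\omega)$ that approximates a sufficiently large fraction of this subset.

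**Step 2: side information.** For independent uniform column indices $j_1,j_2,\ldots$, the chain rule gives
$$\sum_{0\le l<\lceil d/K\rceil}E\,I(u_i;v_{j_{l+1}}\mid v_{j_1},\ldots,v_{j_l})\le Cr\log d.$$
Averaging over $i$, we find a fixed set of at most $d/K$ indices whose vectors $Y_0=(v_{j_1},\ldots,v_{j_l})$ satisfy
$$\operatorname{av}(\eta)\le\Lambda K/r_*,\qquad\eta_{ij}=I(u_i;v_j\mid Y_0).\tag{A7}$$

Conditionally on $Y_0$, apply Lemma A3 to every $u_i$ and $v_j$, using independent randomizations. This gives variables $Y_i,Y_j'$ and decompositions
$$u_i=\bar u_i+s\xi_i,\qquad v_j=\bar v_j+s\zeta_j.$$
Apply Lemma A4 to the conditional laws of $\xi_i$ and $\zeta_j$. Let $Y$ collect $Y_0$ and all the variables $Y_i,Y_j',c(\xi_i),c(\zeta_j)$. The independent randomizations give
$$I\{(U,V);Y\}\le H(Y_0)+\frac{E(\|U\|_F^2+\|V\|_F^2)}{2s^2}+Cdh^{1/4}\le\frac{\Lambda D}K.\tag{A8}$$

The space
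$$T=\{a\hat x+\bar UV_1^\top+U_1\bar V^\top:a\in\mathbb R,\ U_1,V_1\in\mathbb R^{d\times h}\}$$
is determined by $Y$ and has dimension at most $5D$. It contains the matrix with entries $x_{ij}-K\gamma_{ij}$, where $\gamma_{ij}=\langle\xi_i,\zeta_j\rangle/\sqrt h$.

**Step 3: nonnegativity bounds the remainder.** Fix $(i,j)$ and omit these indices where possible. Let $P$ be the law of $(Y_0,Y_i,u_i,Y_j',v_j)$. Let $P^\circ$ be the law under which $(Y_i,u_i)$ and $(Y_j',v_j)$ have the same conditional marginals but are independent given $Y_0$. Then $\mathrm{KL}(P\|P^\circ)=\eta_{ij}$, so their total variation distance is at most $\sqrt{\eta_{ij}}$.

Under $P^\circ$, apply Lemma A4 conditionally on $(Y_0,Y_i,Y_j')$. Define
$$\sigma_{ij}=K\mu_2^{1/2}1_{\mathcal E}.$$
This is a function of $Y$ and is at most $CK$. Let $E_*$ denote expectation under $P^\circ$ given $(Y_0,Y_i,Y_j',\mathcal C)$. Write
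$$x=\hat x+\langle\bar u,\bar v\rangle+\alpha+\beta+K\gamma,\qquad\alpha=s\langle\xi,\bar v\rangle,\quad\beta=s\langle\bar u,\zeta\rangle.$$
Subgaussianity gives $\operatorname{av}E^\circ(\alpha^2+\beta^2)\le CAK$. Thus $E_*(\alpha^2+\beta^2)\le K^4$, except on an event of average probability at most $K^{-2}$.

Outside that event, we claim that
$$\Gamma\sigma\le2E_*(x_+\wedge K^8)+CK^3\pi^{1/4}+C/K,\qquad\pi=E_*1_{\{x<0\}}.\tag{A9}$$
This is immediate if $\sigma<1/K$. Otherwise $\mathcal E$ holds, $\mu_2^{1/2}\ge K^{-2}$ and $\operatorname{var}_*(x)\le CK^4$.

Put $a=E_*x$. If $a>K^3$, Chebyshev's inequality makes the first term on the right of (A9) at least $K^3/2$. If $a<-K^3$, it gives $\pi\ge1/2$. Both cases prove the claim, so suppose that $|a|\le K^3$.

Let $Q=Q_0(K\gamma/\sigma)$. Our choice of $\kappa$ ensures that $K^{2q}h^{-1/80}=o(K^{-10})$. Lemma A4 therefore gives
$$E_*Q\le2,\qquad E_*Q^4\le C,\qquad\operatorname{cov}_*(K\gamma,Q)\le-\Gamma\sigma.$$
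Under the conditioning, $\alpha$ depends only on $\xi$ and $\beta$ only on $\zeta$. The last assertion of that lemma gives $|\operatorname{cov}_*(\alpha+\beta,Q)|\le K^{-7}$. Using $Q\ge0$ and Hölder's inequality for the lower bound, we obtain
$$-CK^3\pi^{1/4}\le E_*(xQ)\le2a_+-\Gamma\sigma+K^{-7}.$$
Finally, $a_+\le E_*(x_+\wedge K^8)+K^{-8}E_*x^2$. This proves (A9).

Under $P$ we have $x\ge0$ and $\operatorname{av}Ex\le2$. Hence (A7) gives
$$\operatorname{av}E^\circ(x_+\wedge K^8)\le2+o(1),\qquad K^3\operatorname{av}E^\circ\pi^{1/4}\le K^3\{\operatorname{av}(\eta)\}^{1/8}=o(1).$$
Averaging (A9), and using $\sigma\le CK$ on the exceptional event, yields
$$\operatorname{av}E^\circ(\Gamma\sigma)\le4+o(1).$$

Set $\omega_0=1+\Gamma\sigma$. Since $\sigma\le CK$, the total variation bound gives $\operatorname{av}E\omega_0\le6$. Since $E^\circ\gamma^4\le C$, we also have
$$\operatorname{av}E^\circ\frac{K^2\gamma^2}{\omega_0}\le\operatorname{av}\frac{E^\circ\sigma}\Gamma+CK^2h^{-1/160}\le\frac4{\Gamma^2}+o(1).\tag{A10}$$

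**Step 4: return to the true law.** On $\{|\gamma|\le K\}$, the integrand in (A10) is at most $K^4$. Changing $P^\circ$ to $P$ there costs $o(1)$ on average, by (A7).

Under $P$, each of $\xi,\zeta$ is still marginally subgaussian. Thus (C3) gives $E\gamma^4\le Ch^2$ and $P(|\zeta|^2>Ch)\le2e^{-h}$. The event $|\zeta|^2>Ch$ therefore contributes $o(1)$.

For the remaining part, put $f=c\gamma^21\{|\gamma|>K,\ |\zeta|^2\le Ch\}$. Conditioning on $(Y_0,Y_i,\zeta)$ shows that $E^\circ e^f\le1+2e^{-cK^2}$ for small $c$. By (C5), $Ef\le\eta_{ij}+2e^{-cK^2}$. This part also contributes $o(1)$ on average.

We conclude that $\operatorname{av}E(K^2\gamma^2/\omega_0)\le6/\Gamma^2$. Put $\omega=\omega_0/24$. By Markov's inequality, with probability at least $1/2$,
$$\operatorname{av}(\omega)\le1,\qquad\min_{t\in T}\operatorname{av}\{(x-t)^2/\omega\}\le576/\Gamma^2\le\varepsilon/4.\tag{A11}$$

**Step 5: the list.** Let $p_0$ be the probability of (A11) when $Y$ and $(U,V)$ are drawn independently from their marginals. Data processing gives
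$$I\{(U,V);Y\}\ge\tfrac12\log(1/p_0)-\log2.$$
By (A8), some fixed $(T,\omega)$ therefore satisfies (A11) on a fraction at least $\exp(-\Lambda D/K)$ of our subset.

Remove those factor pairs and repeat. There are initially at most $\exp(CD\log d)$ of them, so the procedure ends after at most
$$CD\log d\,\exp(\Lambda D/K)\le\exp(Dr_*^{-\kappa})$$
steps. Since $\omega\ge1/24$, undoing the rounding leaves error at most $\varepsilon$. $\square$

### A.4. Proof of Proposition 2

The kernel satisfies $|\rho(v+\mathrm iy)|\le Ce^{|y|}(1+|v|)^{-4}$. Consequently,
$$\int(1+|s_v|^2)L|\rho\{L(v-\mathrm i)\}|\,dv\le Ce^L.\tag{A12}$$
For real $b\ne0$ and $\operatorname{Re}s>0$, put
$$u_b(s)=\frac{\mathrm ib}{1-\mathrm ibs}=-\frac1{s+\mathrm i/b},$$
and set $u_0=0$. Then $\operatorname{Re}u_b(s)\le0$, and $|1+u_b(s)|\le1$ when $\operatorname{Re}s\ge1/2$. Also $|1-\mathrm ibs|\ge|s|\operatorname{Re}(1/s)$, so
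$$|u_b(s)-\mathrm ib|\le b^2|s|^2/\operatorname{Re}s.\tag{A13}$$

The bound on $|\Phi_L|$ follows from (A12). By (A13), $|1+u_b(s_v)-e^{\mathrm ib}|\le2|s_v|^2b^2$. Telescoping products gives
$$\Big|\prod_{b\in J}\{1+u_b(s_v)\}-1\Big|\le\Big|\sum_{b\in J}b\Big|+2|s_v|^2\sum_{b\in J}b^2,$$
and (3) follows.

For Poisson counts, the expected product is $g(s)=\exp\{\sum_k\lambda_ku_{b_k}(s)\}$. This function is analytic and bounded by one on $\operatorname{Re}s>0$. Shifting the contour gives
$$E\Phi_L(S)=\int g(L^{-1}+\mathrm iv)L\rho(Lv)\,dv.$$
The exponential is 1-Lipschitz on the closed left half-plane. Thus (A13) gives
$$\Big|g(L^{-1}+\mathrm iv)-\exp\Big(\mathrm i\sum_k\lambda_kb_k\Big)\Big|\le\frac{1+L^2v^2}L\sum_k\lambda_kb_k^2.$$
Since $\rho$ has a finite second moment, (4) follows. $\square$

### A.5. Proofs of Lemmas A1–A3

*Proof of Lemma A1.* Fix factors for $x$ as in (2), and set
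$$w_{ij}=\frac12+\frac{\lceil|u_i|\rceil\lceil|v_j|\rceil}{8A\sqrt r}.$$
Cauchy–Schwarz gives $\operatorname{av}(w)\le1$. There are at most $\exp(Cd\log d)$ such matrices.

Apply (C4) to the rows of $U$ and $V$ with distortion $b/(8A\sqrt r)$. Their images have dimension at most $\Lambda r/b^2$ and norm at most $2d$. Round the images to $d^{-10}\mathbb Z$, and let $x^{(b)}$ be $\hat x$ plus their matrix of inner products. Rounding changes each entry by at most $1/2$, so $|x-x^{(b)}|\le bw$. Counting the rounded vectors proves the claim. $\square$

*Proof of Lemma A2.* Let $t_k$ list the values at $k$ of a basis of $T$, and put $M(\mu)=\sum_kt_kt_k^\top/\mu_k$. Minimize $\log\det M(\mu)$ over $\mu=(\mu_0+v)/2$, where $v$ is a probability vector.

The vectors $\phi_k=M(\mu)^{-1/2}t_k/\mu_k$ give an orthonormal basis. The derivative of the objective in $\mu_k$ is $-|\phi_k|^2$, so the minimizing $v$ is supported where $|\phi_k|$ is largest. Hence
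$$\dim T=\sum_k\mu_k|\phi_k|^2\ge\tfrac12\max_k|\phi_k|^2.\qquad\square$$

*Proof of Lemma A3.* For a law $\pi$ on the support of $u$, let $m(\pi)$ be its mean and put $J(\pi)=H(\pi)+|m(\pi)|^2/(2s^2)$. Represent the law of $u$ as a mixture that maximizes the average of $J$. Compactness and Carathéodory's theorem give a finite maximizing mixture. Let $Y$ label its components. Comparison with the trivial mixture gives $I(u;Y)\le E|u|^2/(2s^2)$.

Let $\pi$ be a component and $\pi'\ll\pi$. For small $t>0$, write $\pi=t\pi'+(1-t)\pi''$. Maximality gives $J(\pi)\ge tJ(\pi')+(1-t)J(\pi'')$. Differentiating at $t=0$ yields
$$|m(\pi')-m(\pi)|^2\le2s^2\mathrm{KL}(\pi'\|\pi).$$
By (C5), $\log E_\pi\exp\langle v,u-m(\pi)\rangle\le s^2|v|^2/2$ for every $v$. $\square$

### A.6. Proof of Lemma A4

Constants may depend on $q$. By (C5), any random variable $Y$ satisfies
$$E|E(\xi\mid Y)|^2\le2I(\xi;Y).\tag{A14}$$

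**Step 1: conditional moments.** If an event $\mathcal A$ has probability at least $e^{-\sqrt h}$, then
$$|E(\xi^{\otimes l}\mid\mathcal A)|\le Ch^{l/4}\qquad(1\le l\le2q).\tag{A15}$$

To prove this, let $\xi'$ be an independent vector with the conditional law, and define the seminorm $f(y)=(E|\langle y,\xi'\rangle|^l)^{1/l}$. Conditioning multiplies tail probabilities by at most $e^{\sqrt h}$. Subgaussian tails and (C3) therefore give
$$f(y)\le Ch^{1/4}|y|,\qquad(E|\xi'|^l)^{1/l}\le C\sqrt h.$$
Thus $Ef(Z)\le C\sqrt h$ for a standard normal vector $Z$. Applying (C3) to $f$, and again allowing the factor $e^{\sqrt h}$, gives $E\{f(\xi)^l\mid\mathcal A\}\le Ch^{l/2}$. This quantity bounds the square of the left side of (A15).

**Step 2: the partition.** Put $u=h^{-1/4}\xi$, $v=h^{-1/4}\zeta$ and $\theta=h^{-1/20}$. Let $\Xi=(u^{\otimes l})_{1\le l\le q}$. By (A15), $E(\Xi\Xi^\top)$ has bounded Frobenius norm. The number $k$ of its eigenvalues exceeding $\theta^2$ is therefore at most $Ch^{1/5}$.

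Define $c=c(\xi)$ by rounding the corresponding $k$ coordinates of $\Xi$ to a grid of mesh $\theta/\sqrt k$, taking $c$ constant if $k=0$. Each coordinate has bounded second moment, so $H(c)\le Ck\log(2h)\le Ch^{1/4}$.

Within a cell, these coordinates vary over a set of diameter at most $\theta$. In every orthogonal direction, the second moment is at most $\theta^2$. Hence, for every fixed linear map $\mathsf A$,
$$E|\mathsf A\{\Xi-E(\Xi\mid c)\}|^2\le4\theta^2\|\mathsf A\|_F^2.\tag{A16}$$

Define $c'=c(\zeta)$ in the same way. Call a cell *good* if its probability is at least $e^{-\sqrt h}$. By Markov's inequality, bad cells have total probability at most $Ch^{-1/4}$.

Write $M_l=E(u^{\otimes l}\mid c)$ and $M_l'=E(v^{\otimes l}\mid c')$. These tensors have bounded norm on good cells, by (A15). Moreover,
$$\mu_l=\langle M_l,M_l'\rangle,\qquad E(\gamma^l\mid\xi,\mathcal C)=\langle u^{\otimes l},M_l'\rangle.$$
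Thus $|\mu_l|\le C$ on good pairs of cells. The assertions about standard deviations follow from (A16) and Markov's inequality.

**Step 3: a moment recursion.** Put $\lambda=\sqrt\theta$. Let $Y=u+\lambda Z$, with $Z$ an independent standard normal vector, and set $m=E(u\mid c,Y)$. Since $I(\xi;Y\mid c)\le E|u|^2/(2\lambda^2)$ and $E|u|^2\le\sqrt h$, (A14) gives
$$E|m|^2\le C/\lambda^2,\qquad E|M_1|^2\le Ch^{-1/4}.\tag{A17}$$

Fix a good cell $c'$ and $1\le l<q$. Consider the vector polynomial $F(y)=M_{l+1}'(y^{\otimes l},\cdot)$. With $Z'$ another independent standard normal vector, define
$$\widehat F(Y)=E_{Z'}F(Y+\mathrm i\lambda Z')=\sum_{j=0}^l\binom lj\lambda^jM_{l+1}'\{u^{\otimes(l-j)}\otimes\mathrm{He}_j(Z),\cdot\}.$$
Here $\mathrm{He}_j(Z)=E_{Z'}(Z+\mathrm iZ')^{\otimes j}$ is the Hermite tensor. It has mean zero for $j\ge1$ and satisfies $E|\mathsf A\,\mathrm{He}_j(Z)|^2\le j!\|\mathsf A\|_F^2$. In particular, $E\{\widehat F(Y)\mid u\}=F(u)$, so
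$$\mu_{l+1}=E\{\langle u,F(u)\rangle\mid c\}=E\{\langle m,\widehat F(Y)\rangle\mid c\}.$$

Replace each $u^{\otimes(l-j)}$ in the expansion by $M_{l-j}$. By (A16), (A17) and Cauchy–Schwarz, this changes the last expression by at most $C\theta/\lambda$ in expected absolute value.

After the replacement, restrict to good cells $c$. The terms with $j\ge2$ contribute at most $C\lambda$ in expected absolute value. The term with $j=0$ contributes at most $Ch^{-1/8}$, since $E(m\mid c)=M_1$. The term with $j=1$ is
$$l\langle M_{l+1}',M_{l-1}\otimes\Sigma\rangle,\qquad\Sigma=\lambda E(Z\otimes m\mid c).$$
The matrix $\Sigma$ depends only on $c$. Bessel's inequality and (A17) give $E|\Sigma|^2\le C$.

Now fix $c$ instead. We have
$$\langle M_{l+1}',M_{l-1}\otimes\Sigma\rangle=E\{\langle v^{\otimes(l-1)},M_{l-1}\rangle\langle v^{\otimes2},\Sigma\rangle\mid c'\}.$$
By (A16) for $\zeta$, this differs from $\mu_{l-1}\langle M_2',\Sigma\rangle$ by at most $4\theta^2|M_{l-1}||\Sigma|$ in expected absolute value. The case $l=1$ shows that $\langle M_2',\Sigma\rangle$ approximates $\mu_2$ with expected error $C\sqrt\theta$ on good pairs. Altogether,
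$$E\big[1_{\{c,c'\text{ good}\}}|\mu_{l+1}-l\mu_2\mu_{l-1}|\big]\le C\sqrt\theta.$$
The same bound holds for $|\mu_1|$, by (A17).

By Markov's inequality, all these errors are at most $\theta^{1/4}=h^{-1/80}$ outside an event of probability $Ch^{-1/80}$. Centred normal moments obey the same recursion exactly, so induction on $l$ completes the proof. $\square$

### A.7. Concentration and information inequalities

The following published results were used above.

**(C1)** (Tropp, 2012, Theorems 1.1 and 1.6.) Let $Z_l$ be independent centred $k\times k$ matrices of norm at most $b$. If $\sum_lEZ_lZ_l^\top$ and $\sum_lEZ_l^\top Z_l$ have norm at most $v$, then
$$\operatorname{pr}\Big(\Big\|\sum_lZ_l\Big\|\ge t\Big)\le2k\exp\{-t^2/(2v+2bt/3)\}.$$
If instead the $Z_l$ are independent and positive semidefinite, with $\|Z_l\|\le b$ and $\|\sum_lEZ_l\|\le v$, then $\operatorname{pr}(\|\sum_lZ_l\|\ge8v)\le k\exp(-v/b)$.

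**(C2)** (Marton, 1986.) If $P$ is a product law on $N$ coordinates, any law $Q$ can be coupled to $P$ so that the expected number of unequal coordinates is at most $\{N\,\mathrm{KL}(Q\|P)/2\}^{1/2}$.

**(C3)** (Talagrand's comparison inequality; see Vershynin, 2018, §8.6.) If $\xi$ is subgaussian, $Z$ is standard normal, and $f$ is a seminorm with $f(y)\le b|y|$, then
$$\operatorname{pr}[f(\xi)>C\{Ef(Z)+bt\}]\le2e^{-t^2}\qquad(t\ge0).$$

**(C4)** (Johnson & Lindenstrauss, 1984.) Given $2d$ vectors and $0<\eta<1/2$, there is a linear map into dimension at most $C\eta^{-2}\log d$ that changes every inner product $\langle u,v\rangle$ among them by at most $\eta|u||v|$.

**(C5)** (The Gibbs variational formula.) Whenever $E_Pe^f<\infty$,
$$\log E_Pe^f=\sup_Q\{E_Qf-\mathrm{KL}(Q\|P)\},$$
where the supremum is over laws with $\mathrm{KL}(Q\|P)<\infty$.
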